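# Multi-Robot Adversarial Fence Patrolling: A Logarithmic Barrier and the Value of One Spare Robot

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial fence patrol, $k$ robots guard an open line of $N$ segments against an adversary that watches them and needs $t$ time cycles to penetrate. The algorithm of Agmon, Kaminka and Kraus gives each robot its own section and lets it turn at random. We determine how far this algorithm can be improved when robots are scarce, allowing arbitrary memory and cooperation. Assume perfect local sensing, turns that take one cycle, and $t\ge5$. Then the best guaranteed detection probability $V$ is positive exactly when the slack $\Delta=kt-N$ is nonnegative, and in that case
$$\left|\frac1V-e\log_2\Big(1+\frac{t}{\Delta+1}\Big)\right|<14 .$$
At zero slack the optimum is thus asymptotically $1/(e\log_2t)$, whereas the original algorithm achieves at most $1/(t-1)$. One spare robot raises $V$ to at least $7/16$ on a fence of any length, although patrols that use sections can remain at $O(1/\log t)$. For turns of $\tau\le t/5$ cycles, with $\tau$ odd, we determine the longest fence that can be guarded to within $\tau-1$ segments, provided robots may pass each other.

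## 1. Introduction

Multi-robot patrol is a basic task in security applications. If the intruder can study the robots before acting, they must move unpredictably, and a patrol is only as good as its weakest place at its weakest moment. Agmon, Kaminka, and Kraus (2011) formalized this setting for closed perimeters and open fences. On a fence, they assign a section to each robot and optimize its probability of turning around. They leave open what richer strategies could gain. This paper addresses that question for fences.

As an illustration, take a fence of 10,000 meters and an adversary that needs 100 seconds to cross it. Robots travel one meter per second and turn in one second. Against 99 robots, the adversary can always find a safe opportunity. With 100 robots, the original algorithm guarantees a detection probability of at most $1/99$. Our patrol guarantees $0.056$, and no patrol exceeds $0.106$. With 101 robots, every division into sections stays below $0.082$, but a team that moves as a convoy guarantees $7/16$.

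We first prove a barrier that holds for all patrols. A robot approaching the end of its territory must have a chance to turn back each time its remaining distance halves, since otherwise the opposite end is exposed. Each such chance makes it less likely that the robot arrives where it is going. Teammates cannot help when the total slack is small, because most of the first robot's territory is then closed to them.

We then give a Markovian patrol that meets the barrier. The team turns only at geometrically spaced checkpoints, and it moves as a convoy, so that every robot benefits from the slack of the whole team. For turns of zero or one cycle, the two bounds determine $1/V$ up to an additive constant, uniformly in $N$, $k$ and $t$. This gives $V$ asymptotically when the slack is $o(t)$, and within a constant factor otherwise.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 proves the two bounds and compares them with the original algorithm. Section 5 treats slower turns, and Section 6 summarizes.

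## 2. Related Work

Agmon et al. (2011) introduced the model used here. Their fence algorithm takes the division into sections from the frequency-based work of Elmaliach, Shiloni, and Kaminka (2008). On perimeters they use equally spaced robots that turn together, and our convoy adapts that idea to an open line. Buermann and Zhang (2020) derived closed formulas for the detection probabilities of these patrols by counting lattice paths.

The closest work is that of Oshrat, Agmon, and Kraus (2020). They showed that turning probabilities that vary along the fence outperform uniform ones, and they considered cooperation between robots. They proposed methods for calculating the probabilities and evaluated them empirically. We use both of their ideas. Our contribution is an explicit patrol together with a matching bound on all patrols. We know of no earlier determination of the order of the optimal value.

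Duan, Paccagnan, and Bullo (2021) studied one robot following a Markov chain on the vertices of a graph. They proved the upper bound $t/N$, which is at least about $1$ on the fences considered here. Subject to a uniqueness conjecture, they also identified the best such chain on a line. Strategies with memory on general graphs were studied by Brázdil, Hliněný, Kučera, Řehák, and Abaffy (2015), and by John, Díaz-García, Marden, and Bullo (2026). Papadaki, Alpern, Lidbetter, and Morton (2016) solved the game on a line for an adversary that does not see the patroller.

Whether any positive guarantee is possible is a question of eternal domination. Cox, Meger, and Messinger (2021) showed that a path of $N$ vertices needs $\lceil N/(t+1)\rceil$ guards that move distance $t$ per attack. Our threshold for zero turning time is essentially their result, and Section 4.1 extends it to costly turns. Finally, Kawamura and Kobayashi (2015) showed that sections can be suboptimal for deterministic robots of different speeds. In this paper the robots are identical.

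## 3. Robot and Environment Model

We follow the model of Agmon et al. (2011), with no restriction on the team's strategy.

### 3.1 The Environment

The fence consists of segments $1,\dots,N$, numbered from left to right, with $N\ge2$. Time advances in cycles.

### 3.2 Patrolling Robotic Model

There are $k\ge1$ identical robots, each with a position and a heading. A robot is *ready* if it is not in the middle of a turn. In each cycle, a ready robot either advances one segment or starts a turn, which keeps it in its segment for $\tau$ cycles. We regard the heading as reversed after the first of these cycles. If $\tau=0$, a robot may reverse and advance in the same cycle. The standard case is $\tau=1$.

A robot senses its own segment perfectly and senses nothing else. Robots may share a segment and pass each other.

A *patrol* is any probability distribution over infinite legal movements of the team, from an initial state of its choice. Memory and shared randomness are therefore unrestricted. A patrol is *sectioned* if the fence is split into disjoint intervals and each robot stays in its own.

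### 3.3 Adversarial Model

A *history* of length $s$ lists the states of the team at times $0,\dots,s$. Throughout, we consider only histories of positive probability. The adversary knows the patrol, observes the history, and chooses when and where to penetrate.

**Definition 1.** *For a history $H$ of length $s$ and a segment $z$, let $\mathsf{ppd}(H,z)$ be the probability, given $H$, that some robot is in $z$ at one of the times $s,\dots,s+t$. The* value *of a patrol is $\inf_{H,z}\mathsf{ppd}(H,z)$. The supremum of the values of all patrols is denoted by $V$.*

We assume $t\ge5\max\{1,\tau\}$ everywhere, and write
$$g=t-\Big\lfloor\frac{\tau-1}2\Big\rfloor,\qquad \Delta=kg-N .$$
Thus $g=t$ for $\tau=1$, and $g=t+1$ for $\tau=0$. We call $\Delta$ the *slack*. When $\Delta\ge0$, let
$$\Lambda=\log_2\Big(1+\frac t{\Delta+1}\Big).$$

## 4. Tight Bounds for Adversarial Patrolling of Fences

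Both of our bounds involve the function
$$\varphi(m)=\max_{0\le q\le1}q(1-q)^m=\frac{m^m}{(m+1)^{m+1}}\qquad(m\ge1),$$
where the maximum is attained at $q=1/(m+1)$. Since $(1+1/m)^m<e<(1+1/m)^{m+1}$,
$$em<1/\varphi(m)<e(m+1).\tag{1}$$

### 4.1 Where the Robots Can Be

This subsection applies to every $\tau\ge0$. The *reach* of a robot is the rightmost position it could occupy within the next $t$ cycles if the fence were unbounded. For a robot at $x$, the reach lies between $x+t-2\tau$ and $x+t$, and it is at most $x+t-\tau$ if the robot heads left. Reach grows by at most one per cycle.

**Lemma 1.** *Consider a patrol of positive value. Suppose a history of length $s\ge2\tau$ ends with $j\ge0$ robots of reach at most $R$, where $0\le R<N$. Then $j<k$, and some history of length at least $s-2\tau$ ends with $j+1$ robots of reach at most $R+g$.*

*Proof.* None of the $j$ robots can detect a penetration at $R+1$ that starts at time $s$. Hence, in some continuation, another robot $Q$ is at $R+1$ at a time $u\in[s,s+t]$. If $\tau=0$, all $j+1$ robots have reach at most $R+1+t=R+g$ at time $u$.

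Now let $\tau\ge1$ and $\theta=\lfloor(\tau-1)/2\rfloor$, so that $g=t-\theta$ and $2\theta+1\le\tau$. During $[s,s+g]$ the $j$ robots have reach at most $R+g$. At time $s$ their positions are at most $R-t+2\tau$, so during $[s-2\tau,s]$ their reach is at most $R+4\tau\le R+g$. These two time intervals cover $I=[u-2\tau,u-\theta]$. It therefore suffices to find a time in $I$ at which $Q$ has reach at most $R+g$.

Suppose $Q$ heads left at some time in $I$, and take the last such time. From then until $u-\theta$ it does not move left, and at time $u-\theta$ its position is at most $R+1+\theta$. Its reach at the chosen time is thus at most $R+1+\theta+t-\tau\le R+g$.

Otherwise $Q$ heads right throughout $I$. It cannot turn and step left in $\theta$ cycles, so its position at time $u-\theta$ is at most $R+1$. It is ready by time $u-\tau-1\in I$, and it advances in each of the next $\tau+1-\theta\ge\theta+2$ cycles. At time $u-\tau-1$ its position is therefore less than $R-\theta$, and its reach is less than $R+g$. □

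Call a history *late* if its length is at least $2\tau(k+1)$.

**Corollary 2.** *In a patrol of positive value, if a late history ends with $j$ robots of reach at most $R$, where $R\ge0$, then $N\le R+(k-j)g$. In particular, $V=0$ whenever $\Delta<0$.*

*Proof.* Otherwise Lemma 1 can be applied $k-j+1$ times, and the last application gives $k<k$. For the second claim take $j=R=0$. □

### 4.2 Bounding the Probability of Penetration Detection

The next lemma concerns a single walker that is responsible for two distant points. Its proof bounds the best possible chance of completing a trip in terms of that same chance.

**Lemma 3.** *Fix a patrol. Let $X$ be an integer that is determined by the history and changes by at most one per cycle, and let $1\le L\le t$. Suppose that after every late history, each of the values $0$ and $L$ is taken by $X$ within $t$ cycles with probability at least $v>0$. Then $v\le\varphi(m)$ for every integer $m\ge1$ such that*
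$$5\cdot2^m(t+1-L)\le2(t+1).$$

*Proof.* Put $x_i=t+1-2^i(t+1-L)$ for $0\le i\le m$. Then $L=x_0>x_1>\dots>x_m$ and $2x_{i-1}-x_i=t+1$. Let $b=x_m$ and $a=L-b$. The hypothesis gives $b\ge3(t+1)/5$, so $0<a<b$.

Let $\alpha$ be the supremum, over late histories ending with $X=b$, of the probability that $X$ hits $L$ without first hitting $a$. Let $\beta$ be the supremum, over late histories ending with $X=a$, of the probability that $X$ hits $0$ without first hitting $b$. Histories of both kinds exist, because $X$ travels between $0$ and $L$ with positive probability. Set $\gamma=\max\{\alpha,\beta\}$.

Take any late history ending at $x_i$, where $1\le i\le m$. A continuation that hits $0$ within $t$ cycles has two properties.

1. It hits $a$ before $x_{i-1}$, since traveling to $x_{i-1}$ and then to $0$ takes at least $2x_{i-1}-x_i>t$ cycles.
2. After first hitting $a$, it hits $0$ before $b$, since otherwise it takes at least $2(b-a)+b=5b-2L>t$ cycles.

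Conditioning on the history at the first visit to $a$ gives
$$v\le\gamma\cdot\Pr[X\text{ hits }a\text{ before }x_{i-1}].$$
Hence $q=v/\gamma$ lies in $(0,1]$. After every late history ending at $x_i$, the probability of hitting $x_{i-1}$ before $a$ is at most $1-q$.

To get from $b$ to $L$ while avoiding $a$, the walker must hit $x_{m-1},\dots,x_0$ in turn. Conditioning at each first visit gives $\alpha\le(1-q)^m$. Replacing $X$ by $L-X$ exchanges $\alpha$ and $\beta$, so also $\beta\le(1-q)^m$. Therefore $v=q\gamma\le q(1-q)^m\le\varphi(m)$. □

**Theorem 4.** *If $\tau\in\{0,1\}$ and $\Delta\ge0$, every patrol of value $v>0$ satisfies $1/v\ge e(\Lambda-4)$.*

*Proof.* We may assume $\Lambda>4$, that is, $t>15(\Delta+1)$. Let $n=t-\Delta-1$. Since $g\ge t$, we have $2\le n\le N$.

No late history ends with two robots in the segments $1,\dots,n$. If one did, both robots would have reach at most $n+t$, and Corollary 2 would give
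$$N\le n+t+(k-2)g\le kg-\Delta-1=N-1 .$$
So after a late history, segments $1$ and $n$ can be visited only by the robot that is leftmost at the time. Let $X$ be the smallest position of a robot, minus one. Lemma 3 applies with $L=n-1$ and
$$m=\Big\lfloor\log_2\frac{2(t+1)}{5(\Delta+3)}\Big\rfloor>\log_2\frac{t}{15(\Delta+1)}>\Lambda-4>0 .$$
The second inequality holds because $t/(\Delta+1)>15$ implies $t/(\Delta+1)>\frac{15}{16}2^\Lambda$. By (1), $1/v>em>e(\Lambda-4)$. □

### 4.3 A Matching Patrol Algorithm

In this subsection $\tau\in\{0,1\}$ and $\Delta\ge0$. Robots are then always ready, and $g+\tau=t+1$.

Choose an integer *overhang* $D$ with $0\le D\le\Delta$, and let $W=g-1+D$. The team jointly simulates an imaginary robot, the *pilot*, which moves on $\{0,\dots,W\}$. Renumber the fence as $D,\dots,D+N-1$, and note that $D+N-1\le kg-1$.

**Lemma 5.** *The team can follow any movement of the pilot so that, whenever the pilot is at $x$, every fence segment $z\equiv x\pmod g$ contains a robot.*

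*Proof.* Give robot $j\in\{0,\dots,k-1\}$ the nominal position $x+jg$ and the pilot's heading. It takes this state whenever the position is on the fence. Suppose the nominal position is $i\ge1$ segments beyond an end.

- If $\tau=1$, the robot stands in that end segment, with the pilot's heading reversed $i$ times. Each move or turn of the pilot then corresponds to one turn of the robot.
- If $\tau=0$, the robot stands in the end segment for even $i$ and in the adjacent segment for odd $i$.

In both cases the movement is legal. If $z\equiv x\pmod g$ is on the fence, then $1-g\le z-x\le kg-1$. Hence $z=x+jg$ for some $0\le j\le k-1$. □

We call this arrangement a *convoy*. It remains to make the pilot visit every residue class modulo $g$ in time. Our rules for the pilot are Markovian and symmetric under $x\mapsto W-x$, so it suffices to analyze a pilot that heads left from an arbitrary position $x$.

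Given a target segment $z$, let $r$ be the integer with $r\equiv z\pmod g$ and $x-g<r\le x$. There are two routes to the class of $z$.

- The *direct route* continues to $r$. It requires $r\ge0$ and takes at most $g-1\le t$ cycles.
- The *return route* turns at a position $w\le x$ and continues to $r+g$. It requires $r+g\le W$ and takes $(x-w)+\tau+(r+g-w)$ cycles. This is at most $t$ exactly when
$$2w\ge x+r+1.\tag{2}$$

---
**Algorithm 1** CheckpointConvoy

1. Set $h=\lfloor\Delta/2\rfloor$ and form a convoy with overhang $D=2h$. Start the pilot at $0$.
2. Define *checkpoints* by $c_0=0$ and $c_{i+1}=2c_i+1-\min\{h,\lceil c_i/2\rceil\}$.
3. Let $m$ be the larger of $2$ and the number of checkpoints in $(h,W]$. Set $q=1/(m+1)$.
4. In each cycle, let $y$ be the pilot's distance from the end of $\{0,\dots,W\}$ that it faces. If $y=0$, turn. If $y$ is a positive checkpoint, turn with probability $q$. Otherwise advance.
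---

At zero slack the checkpoints are $0,1,3,7,15,\dots$. In general,
$$c_{i+1}\ge(3c_i+1)/2\qquad\text{and}\qquad c_{i+1}-h+1\ge2(c_i-h+1).\tag{3}$$

**Lemma 6.** *Algorithm 1 has value at least $\varphi(m)$, and $m<\Lambda+4$.*

*Proof.* With $x$ and $r$ as above, let $c$ be the largest checkpoint not exceeding $x$, and let $\mu=\min\{h,\lceil c/2\rceil\}$. The next checkpoint exceeds $x$, so $x\le2c-\mu$.

Suppose $r\ge\mu$. The direct route passes only checkpoints in $(\mu,c]$. If $\mu=h$, there are at most $m$ of them. If $\mu=\lceil c/2\rceil$, there are at most $2\le m$, by (3) and $(3/2)^2>2$. The pilot follows this route with probability at least $(1-q)^m$.

Suppose $r<\mu$. Then $x+r+1\le2c$, so (2) holds with $w=c$. Also $r+g\le h-1+g=W-h$. The pilot surely arrives at $c$, and it turns there with probability at least $q$. On the way to $r+g$, all its decisions are made at distances in $(h,W]$ from the right end. It therefore follows the return route with probability at least $q(1-q)^m=\varphi(m)$.

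To bound $m$, we may assume $m>2$. Let $d_1<\dots<d_m$ be the checkpoints in $(h,W]$. From $d_1\ge h+1$ and (3) we get $d_2-h+1\ge(h+6)/2$, and then
$$g+h=W-h+1\ge d_m-h+1\ge2^{m-3}(h+6).$$
Consequently $2^{m-3}\le(t+1+h)/(h+6)<1+2t/(\Delta+1)<2^{\Lambda+1}$. □

Corollary 2, Theorem 4, Lemma 6 and (1) together give the main result.

**Theorem 7.** *Let $\tau\in\{0,1\}$ and $t\ge5$. If $\Delta<0$, then $V=0$. If $\Delta\ge0$, then*
$$e(\Lambda-4)\le\frac1V\le e(\Lambda+5),$$
*and Algorithm 1 has value at least $1/(e(\Lambda+5))$. In particular, as $t/(\Delta+1)\to\infty$, Algorithm 1 is asymptotically optimal among all patrols and*
$$V=\frac{1+o(1)}{e\log_2\big(t/(\Delta+1)\big)},$$
*uniformly in the number of robots.*

The smallest team with a positive value thus has $\lceil N/g\rceil$ robots. With one more robot we have $\Lambda\le1$, so $V$ is bounded below by a constant. A different rule for the pilot improves that constant.

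**Theorem 8.** *If $\tau\in\{0,1\}$ and $k\ge\lceil N/g\rceil+1$, then $V\ge7/16$.*

*Proof.* Since $\Delta\ge g$, we can form a convoy with $D=g$ and $W=2g-1$. At distance $y$ from the end that it faces, the pilot turns with probability $1/(y+1)$ if $y<g$, and it advances if $y\ge g$.

Heading left from $x$, its next turning position $w$ is then uniform on $\{0,\dots,\min\{x,g-1\}\}$. The turning position after that is independent of $w$ and uniform on $\{g,\dots,2g-1\}$.

The direct route succeeds if $w\le r$. Call $w$ *early* if it satisfies (2). An early $w$ exceeds $r$, so these events are disjoint. After an early turn, the return route is completed with probability $1$ if $r<0$, and with probability $1-r/g$ if $0\le r<g$. There are four cases.

- If $r\ge g$, the direct route surely succeeds.
- If $r<0$, then $x<g$ and every $w\ge x/2$ is early. The probability of detection is at least $1/2$.
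- If $0\le r\le x<g$, let $\rho=(r+1)/(x+1)\ge r/g$. At least $(x-r)/2$ values of $w$ are early. The probability is at least $\rho+(1-\rho)^2/2\ge1/2$.
- If $0\le r<g\le x$, let $\rho=r/g$. As $x\le r+g-1$, at least $(g-1)/2-r$ values of $w$ are early. The probability is at least
$$\rho+\frac1g+\Big(\frac12-\rho-\frac1{2g}\Big)(1-\rho)\ \ge\ \Big(\rho-\frac14\Big)^2+\frac7{16}.\qquad\square$$

### 4.4 Examples

Let $\tau=1$. Procedure MaximinFence of Agmon et al. (2011) considers a robot that advances with the same probability $p$ everywhere, apart from forced turns at the ends of its section. For each starting state, it returns the $p$ that maximizes the smallest $\mathsf{ppd}$ from that state. One can run a single $p$ throughout, or use in each state the value returned for it.

**Lemma 9.** *Let $\tau=1$. On a section of $t$ segments, every single $p$ gives value at most $\varphi(t-2)$. Using the output of MaximinFence state by state gives value at most $1/(t-1)$.*

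*Proof.* Let the robot be in segment $t-1$ of the section, heading right. To visit segment $1$ within $t$ cycles, it must turn at once and then advance $t-2$ times, because any deviation costs at least two more cycles. This has probability $(1-p)p^{t-2}\le\varphi(t-2)$.

Segments $2,\dots,t-1$ lie on that route, and segment $t$ is visited with probability at least $p$. So $(1-p)p^{t-2}$ is the smallest $\mathsf{ppd}$ from this state. The procedure returns its maximizer $p=1-1/(t-1)$, and the required turn then has probability $1/(t-1)$. □

For $N=kt$, Algorithm 1 therefore improves on MaximinFence by a factor of $\Omega(t/\log t)$.

In a sectioned patrol that has a section of at least $t\ge9$ segments, Lemma 3 applies to that section's robot with $L=t-1$. Even if the robots have memory and are correlated, the value is at most
$$\varphi\big(\lfloor\log_2((t+1)/5)\rfloor\big).\tag{4}$$
Table 1 evaluates these bounds for one robot.

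| $N=t$ | Single $p$, at most | Algorithm 1, at least | Any patrol, at most |
|---|---|---|---|
| 100 | 0.0038 | 0.056 | 0.082 |
| 1,000 | 0.00037 | 0.038 | 0.050 |
| 10,000 | 0.000037 | 0.027 | 0.036 |

**Table 1**: Bounds on the value for $k=1$ and $\tau=1$, from Lemma 9, Lemma 6 and (4).

Now take $N=t^2$ and $k=t+1$. Every division into sections leaves one with at least $t$ segments, so (4) limits sectioned patrols to $O(1/\log t)$. Theorem 8 gives $V\ge7/16$. Hence the division into sections by itself loses an unbounded factor. The scenario in the introduction is $N=t^2$ with $t=100$. Its bound of $0.106$ for 100 robots is $\varphi(3)$, from the proof of Theorem 4.

## 5. Accounting for Slow Turns

When turns are slow, cooperation can also lengthen the fence that can be guarded. A robot that steps into an end of its section must turn before it can cross to the other end. A sectioned patrol of positive value therefore needs $N\le k(t+1-\tau)$.

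We avoid about half of this turning cost through a familiar observation: two identical robots that pass each other look like two robots that reverse instantly.

**Theorem 10.** *Let $\tau\ge1$ and $t\ge5\tau$. For $N=k(t-\lfloor\tau/2\rfloor)-\tau+1$,*
$$V\ge\frac1{e(4\log_2t+7)} .$$
*If $\tau$ is odd, this length is $kg-\tau+1$, while $V=0$ for every $N>kg$.*

*Proof.* The last claim is Corollary 2. For the construction, let $G=t-\lfloor\tau/2\rfloor$ and place the segments at the coordinates $\tau/2,\tau/2+1,\dots,kG-\tau/2$.

A pilot moves at unit speed in $[0,G]$ and bounces instantly at both ends. At integer times it is at a point of $\tau/2+\mathbb Z$. The extreme such points are $M=t-\tau/2$ and $G-M$. The pilot can also make ordinary turns of $\tau$ cycles.

Let $E=G-3\tau/2$. The set $C$ of checkpoints consists of $E$ and all numbers $b+2^i-1<E$, where $b\in\{\tau/2,3\tau/2\}$ and $i\ge0$. Thus $C\subseteq[\tau/2,E]$ and $|C|\le2\log_2t+3$. A ready pilot whose distance from the end ahead is in $C$ turns with probability $q=1/(2|C|+1)$.

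For $0\le j<k$, one robot follows the image $jG+x$ of the pilot's position $x$ if $j$ is even, and the image $(j+1)G-x$ if $j$ is odd. When two images bounce at a common point, their robots go straight on and exchange roles. An image that bounces at $0$ or $kG$ leaves the end segment of the fence and returns exactly $\tau$ cycles later, meeting no checkpoint in between. Its robot spends those cycles turning. The movement is therefore legal, and every segment is an image of one of the pilot's points.

It suffices to show that the pilot can reach each extreme point within $t$ cycles, using at most one new ordinary turn. By symmetry, let it head left at $x$, with $\ell<\tau$ cycles of a turn remaining. If $\ell>0$, then $G-x\in C$, so $3\tau/2\le x\le G-\tau/2$.

Going straight to $G-M$ takes $\ell+x-G+M$ cycles, which is at most $t$ both for $\ell=0$ and for $\ell>0$. For the point $M$ there are three cases.

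- If $x\ge E$, turning at $E$ takes at most $\tau+3\tau/2+\tau+3\tau/2\le t$ cycles in total.
- If $x<\tau/2$, then $\ell=0$, and bouncing at $0$ takes $x+M<t$ cycles.
- Otherwise let $b=\tau/2$ if $\ell=0$, and $b=3\tau/2$ if $\ell>0$, so that $b\le x<E$. The largest checkpoint $c=b+2^i-1\le x$ satisfies $x\le2c-b$. Turning there takes $\ell+(x-c)+\tau+(M-c)\le t+\ell+\tau/2-b\le t$ cycles.

Each of these routes passes at most $2|C|$ checkpoints without turning. Its probability is thus at least $\varphi(2|C|)$, and (1) completes the proof. □

For $\tau\ge3$ and $k\ge4$, the length in Theorem 10 exceeds $k(t+1-\tau)$. On these fences every sectioned patrol has value zero, while a cooperating team achieves $\Omega(1/\log t)$.

## 6. Summary

We bounded what any fence patrol can achieve against a full-knowledge adversary. For perfect local sensing and turns of at most one cycle, the reciprocal of the optimal detection probability is $e\log_2(1+t/(\Delta+1))$ up to an additive constant, where $\Delta\ge0$ is the slack of the whole team. A Markovian convoy attains this bound, so longer memory gives no asymptotic gain when $\Delta=o(t)$. One spare robot removes the logarithmic barrier on a fence of any length.

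Several questions remain open. We have not determined the exact value when the slack is comparable to $t$ or larger, and we do not claim that $7/16$ is the best constant. For $\tau\ge2$ we have no matching upper bound on the detection probability. For positive even $\tau$, our bounds on the longest guardable fence differ by about one segment per robot. Imperfect and long-range sensing are also left for future work.
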